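# A Short Proof of Bounded Regret in Limit Order Book Trade Execution

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of the theorem of Akbarzadeh, Tekin and van der Schaar that GLOBE, a greedy learning algorithm for selling shares in a limit order book, has bounded regret. The main step is a counting argument. A round that visits a market state adds a sample from that state, so different visiting rounds begin with different sample sizes. The expected number of rounds with an inaccurate estimate is therefore bounded by a single geometric series. No estimate of the growth of the visit counts, no burn-in period and no case analysis of the transition probabilities is needed. Under the same assumptions, our bound removes the additive term of the original one and lowers its constant from 9 to 2.**

***Index Terms*—Limit order book, Markov decision process, online learning, greedy algorithm, bounded regret.**

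## I. Introduction

A trader who must sell a block of shares before a deadline has to decide, at each moment, whether to accept the best bid in the limit order book (LOB) or to wait. The answer depends on the dynamics of the price, which the trader learns while trading. The cost of this learning is measured by the regret against an oracle that knows the dynamics.

Akbarzadeh, Tekin and van der Schaar [1] model this task as an episodic Markov decision process (MDP) in which the trader's orders do not move the market. Their algorithm, *Greedy exploitation in Limit Order Book Execution* (GLOBE), always follows the policy that is best for the empirical transition probabilities. Their main result [1, Theorem 2] bounds its expected regret by an explicit constant, whatever the number of rounds.

The proof in [1] bounds the probability of an inaccurate estimate in each round separately. To do so, it must determine how many samples are available in that round. However, the regret involves only the *sum* of these probabilities, and the sum is easier to bound than its terms. We bound it directly, by indexing the inaccurate estimates by sample size instead of by round.

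Our contributions are the following:

- We prove the theorem of [1] for the same model, algorithm and problem constants. Apart from elementary calculus and probability, the proof uses only Hoeffding's inequality for independent Bernoulli variables.
- We derive the form of the optimal policy, on which the theorem relies, from one identity. No result of [1] is assumed.
- We obtain a smaller regret bound, which has no burn-in term.

Section II reviews earlier work. Sections III–V describe the model, the optimal policy and the algorithm. Section VI bounds the regret, Section VII gives an example, and Section VIII concludes. The complete proof occupies Appendices A–D.

## II. Related Work

### A. Limit Order Book

The model, the algorithm and the statement of Theorem 1 are due to [1], where the trading limits are taken from the Almgren–Chriss schedule [2]. We also keep the outer reduction of [1]: accurate estimates force an optimal policy, so a union bound reduces the problem to one transition probability. Table I shows how the remaining steps change. We are not aware of a later proof of the theorem.

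**TABLE I. Comparison of the two proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Form of the optimal policy | Backward induction (App. A) | One identity |
| From estimation error to regret | Induction on the degree and entry-by-entry replacement (Lemmas 1, 2; Apps. B–D) | Mean value theorem |
| Growth of the visit counts | Concentration bound (Lemma 3; App. E) | Not needed |
| Burn-in period | Generalized logarithm (Lemma 4; App. G) | Not needed |
| Transitions of probability zero | Separate case (Lemma 5) | Not needed |
| Sum of the error probabilities | Splitting by visit count (App. F) | One pathwise count |

### B. Reinforcement Learning

Greedy learning in MDPs with uncontrolled state components is studied in [3] and [4], which prove regret bounds of order $\sqrt R$ over $R$ rounds, up to logarithmic factors. Bounded regret for bandits with positive triggering probabilities is shown in [5].

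The closest statement to our Lemma 2 is [6, Lemma 1], which derives from [7]. For an arm sampled with probability at least $c$, it bounds the expected number of rounds with estimation error at least $t$ by $2c^{-1}(2c^{-1}+t^{-2})$. Its proof combines concentration of the sample count with a stopped supermartingale, and we need neither.

The devices that we combine are known. Generating a Markov chain from independent lists of successors is classical [8]. Exchanging the probability of an observation for its indicator is called triggering-probability equivalence in [9]. Lemma 1 is a perturbation bound of the kind found in [10] and [1, Lemma 2]. Corollary 2 uses the idea of clipping errors below the gap, as in [11].

## III. Problem Formulation

We recall the model of [1]. The indicator of an event is written $\mathbb I(\cdot)$.

### A. States and State Transitions

Trading takes place in rounds $\rho=1,2,\ldots$, each with $L\ge2$ time slots. In slot $l$ the trader holds $I_l$ shares and observes a market state $M_l$ from a finite set $\mathcal M$ of integers. This state is the change in the bid price since the start of the round, in units of volatility.

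In every round, $M_1,\ldots,M_L$ is a Markov chain with $M_1=0$ and unknown transition probabilities $P(M,M')$. It is independent of the earlier rounds and unaffected by the trader's actions. Let $\mathcal M^r$ consist of the states reachable from $0$ in at most $L-2$ steps. Only these states can occur before slot $L$.

We write $\mathcal P$ for the convex set of nonnegative arrays on $\mathcal M^r\times\mathcal M$ whose rows sum to one. Thus $P\in\mathcal P$.

### B. Actions and Cost Function

Each round starts with a trade vector $X=(W,p_r,\sigma,B)$ from a finite set $\mathcal X$. Its components are the initial inventory, the reference price, the volatility and the bid-ask spread. The vector $X_\rho$ of round $\rho$ may depend on the earlier rounds.

The schedule of [2] assigns to $X$ integer limits $A_1,\ldots,A_L\ge0$ with sum $W$. Starting from $I_1=W$, the trader sells $a_l\in\{0,\ldots,A_l\}$ shares in slot $l<L$, which leaves $I_{l+1}=I_l-a_l$. In the last slot it sells $a_L=I_L$. The cost of the round is the implementation shortfall

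$$\sum_{l=1}^{L}a_l\,g_X(M_l),\qquad g_X(M):=\frac{B/2-M\sigma}{p_rW}.\tag{1}$$

### C. Value Functions

A policy $\pi$ selects $a_l=\pi_l(M_l,I_l)$. Given $X$, its values under an array $\Theta\in\mathcal P$ are defined by $V_L^\pi(M,I)=I\,g_X(M)$ and, for $l<L$,

$$\begin{aligned}Q_l^\pi(M,I,a)&=a\,g_X(M)+\sum_{M'\in\mathcal M}\Theta(M,M')\,V_{l+1}^\pi(M',I-a),\\ V_l^\pi(M,I)&=Q_l^\pi(M,I,\pi_l(M,I)).\end{aligned}\tag{2}$$

As in [1, Lemma 2], rows of $\Theta$ outside $\mathcal M^r$ are taken to be zero. We denote the initial value $Q_1^\pi(0,W,\pi_1(0,W))$ by $J_X^\pi(\Theta)$. In particular, $J_X^\pi(P)$ is the expectation of (1) under $\pi$.

### D. The Regret

The gap of a policy is $\Delta_X^\pi:=J_X^\pi(P)-\min_{\pi'}J_X^{\pi'}(P)$, where the minimum is over all policies. If the trader follows $\hat\pi_\rho$ in round $\rho$, its regret is

$$\mathrm{Reg}(R):=\sum_{\rho=1}^R\Delta_\rho,\qquad \Delta_\rho:=\Delta_{X_\rho}^{\hat\pi_\rho}.$$

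## IV. Form of the Optimal Policy

Let $\Pi_X^{\rm opt}$ be the set of *candidate* policies, whose action in every slot $l<L$ is either $0$ or $A_l$. The next theorem shows that one of them is optimal.

**Theorem 1 ([1]):** It is optimal to sell $A_l$ shares in slot $l<L$ when $g_X(M_l)\le\mathbb E[g_X(M_L)\mid M_l]$, and no shares otherwise.

*Proof:* Given in Appendix A. ∎

The reason is that each share sold in slot $l$ is one share fewer to sell in slot $L$, and no other slot is affected.

## V. The Learning Algorithm

Let $N_\rho(M,M')$ count the transitions from $M$ to $M'$ within the first $\rho-1$ rounds, and let $N_\rho(M):=\sum_{M'}N_\rho(M,M')$. GLOBE uses the estimate $\hat P_\rho\in\mathcal P$ given by

$$\hat P_\rho(M,M'):=\begin{cases}N_\rho(M,M')/N_\rho(M)&\text{if }N_\rho(M)>0,\\ 1/|\mathcal M|&\text{otherwise.}\end{cases}\tag{3}$$

> **Algorithm 1: GLOBE [1].** In each round $\rho$:
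> 1. Observe $X_\rho$ and form $\hat P_\rho$ by (3).
> 2. Find, by dynamic programming, a policy $\hat\pi_\rho$ that minimizes $J_{X_\rho}^\pi(\hat P_\rho)$ over $\pi\in\Pi_{X_\rho}^{\rm opt}$. Ties are broken arbitrarily.
> 3. Follow $\hat\pi_\rho$ and record the market transitions.

## VI. Regret Analysis

We first recall the constants of [1]. Put $N^r:=|\mathcal M^r||\mathcal M|$. We say that a round *visits* $M$ if $M_l=M$ for some $l<L$, and we set

$$\epsilon:=\min_{M\in\mathcal M^r}\mathbb P(\text{a given round visits }M)>0.$$

Since (2) involves only sums and products, every Q-value is a polynomial in the entries of $\Theta$. As a function of one entry $\theta$, it has the form $\sum_iZ_i\theta^i$, where the $Z_i$ depend on the other entries. Define

$$H:=\sup\sum_i i\,|Z_i|,$$

where the supremum is over all trade vectors, all Q-values of candidate policies, all choices of the entry, and all $\Theta\in\mathcal P$.

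Finally, let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive values of $\Delta_X^\pi$ over $X\in\mathcal X$ and $\pi\in\Pi_X^{\rm opt}$, and put

$$\delta:=\frac{\Delta_{\min}}{3N^rH}.$$

This presupposes that a positive gap exists and that $H>0$. Otherwise the regret is zero, in the second case by Lemma 1 below.

The analysis consists of two lemmas on the estimation errors

$$\eta_\rho(M,M'):=|\hat P_\rho(M,M')-P(M,M')|,\qquad (M,M')\in\mathcal M^r\times\mathcal M.$$

The first bounds the regret of a round by these errors.

**Lemma 1:** In every round, $\Delta_\rho\le 2H\sum_{M,M'}\eta_\rho(M,M')$.

*Proof:* Given in Appendix B. ∎

The second lemma shows that each error is seldom large. The rounds that visit $M$ all begin with different numbers of samples from $M$, so an inaccurate sample mean is used in at most one of them. Passing from these rounds to all rounds costs a factor $1/\epsilon$.

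**Lemma 2:** For every $(M,M')\in\mathcal M^r\times\mathcal M$ and every $t>0$,

$$\sum_{\rho=1}^\infty\mathbb P\big(\eta_\rho(M,M')>t\big)\le\frac{2}{\epsilon t^2}.$$

*Proof:* Given in Appendix C. ∎

The two lemmas and a union bound give the main result.

**Theorem 2:** For every $R\ge1$, GLOBE satisfies

$$\mathbb E[\mathrm{Reg}(R)]\le\frac{2N^r}{\epsilon\delta^2}\,\Delta_{\max}.\tag{4}$$

In particular, the conclusion of [1, Theorem 2] holds:

$$\mathbb E[\mathrm{Reg}(R)]\le\Big(\rho'+\frac{9N^r}{\epsilon\delta^2}\Big)\Delta_{\max}\le\Big(1+\Big(\frac{12}{\epsilon e}\Big)^3+\frac{9N^r}{\epsilon\delta^2}\Big)\Delta_{\max},\tag{5}$$

where $\rho'$ is the least positive integer such that $(\log\rho)/\rho\le\epsilon^2/4$ for all $\rho\ge\rho'$.

*Proof:* Given in Appendix D. ∎

We record two consequences of the argument. The first recovers [1, Corollary 1].

**Corollary 1:** Almost surely, GLOBE follows an optimal policy in all but finitely many rounds.

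*Proof:* By (7) in Appendix D, the number of suboptimal rounds has finite expectation. ∎

The second replaces the dependence $\Delta_{\max}/\Delta_{\min}^2$ on the gaps by $1/\Delta_{\min}$.

**Corollary 2:** For every $R\ge 1$, we have $\mathbb E[\mathrm{Reg}(R)]\le 36(N^rH)^2/(\epsilon\Delta_{\min})$.

*Proof:* Let $S_\rho:=\sum_{M,M'}\max\{\eta_\rho(M,M')-\delta,0\}$. Lemma 1 gives $\Delta_\rho\le\frac23\Delta_{\min}+2HS_\rho$. Since $\Delta_\rho$ is either zero or at least $\Delta_{\min}$, it follows that $\Delta_\rho\le6HS_\rho$. Integrating Lemma 2 over $t\in(\delta,\infty)$ gives $\sum_\rho\mathbb E[S_\rho]\le2N^r/(\epsilon\delta)$. Substituting the value of $\delta$ completes the proof. ∎

## VII. Illustrative Example

The following example shows why we avoid conditioning on the number of samples. Take $L=3$ and $\mathcal M=\{0,1\}$, with $P(0,0)=P(0,1)=1/2$ and $P(1,1)=1$.

Here $N_{n+1}(0)=n$ holds exactly when each of the first $n$ rounds moves to state $1$ at once. Given this event, $\hat P_{n+1}(0,1)=1$, so the error is $1/2$ however large $n$ is. Hoeffding's bound therefore need not hold conditionally on the visit count, which is how it is applied in [1, Appendix F]. Our proof applies it only without conditioning, and Theorem 2 confirms that the conclusion of [1] is unaffected.

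## VIII. Conclusion

We gave a short, self-contained proof that GLOBE has bounded regret, with a smaller bound than the original one. The simplification comes from counting inaccurate estimates by sample size, which makes it unnecessary to know how fast the samples accumulate.

## Appendix A: Proof of Theorem 1

Substituting $a_L=W-\sum_{l<L}a_l$ turns the cost (1) into

$$W g_X(M_L)+\sum_{l<L}a_l\big(g_X(M_l)-g_X(M_L)\big).$$

Under any policy, $a_l$ is a function of $M_1,\ldots,M_l$. By the Markov property,

$$J_X^\pi(P)=W\,\mathbb E[g_X(M_L)]+\sum_{l<L}\mathbb E\Big[a_l\big(g_X(M_l)-\mathbb E[g_X(M_L)\mid M_l]\big)\Big].$$

The first term does not depend on $\pi$. The stated rule minimizes each remaining integrand pointwise over $0\le a_l\le A_l$, and it is feasible because $\sum_{l<L}A_l\le W$. ∎

## Appendix B: Proof of Lemma 1

Write $J^\pi$ for $J^\pi_{X_\rho}$. For a candidate $\pi$ and any entry $\theta$ of $\Theta$, we have $|\partial J^\pi/\partial\theta|=|\sum_{i\ge1} iZ_i\theta^{i-1}|\le H$ throughout $\mathcal P$. Since $\mathcal P$ contains the segment from $P$ to $\hat P_\rho$, the mean value theorem gives

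$$|J^\pi(P)-J^\pi(\hat P_\rho)|\le D:=H\sum_{M,M'}\eta_\rho(M,M').$$

By Theorem 1, some candidate $\pi^*$ is optimal. As $\hat\pi_\rho$ minimizes the estimated cost among the candidates,

$$J^{\hat\pi_\rho}(P)\le J^{\hat\pi_\rho}(\hat P_\rho)+D\le J^{\pi^*}(\hat P_\rho)+D\le J^{\pi^*}(P)+2D.\qquad∎$$

## Appendix C: Proof of Lemma 2

Fix $(M,M')$, and write $p=P(M,M')$ and $\eta_\rho=\eta_\rho(M,M')$. Since $\eta_\rho\le1$, we may assume $t<1$.

Generate the market as follows. Independently for each state in $\mathcal M^r$, draw an infinite i.i.d. list of successors from its row of $P$. Each transition reads the next unread entry in the list of the current state. Every transition thus uses a fresh draw from the correct row, so the market paths have the law specified in Section III.

Let $\bar p_n$ be the frequency of $M'$ among the first $n$ entries in the list of $M$, with $\bar p_0:=1/|\mathcal M|$. By (3), $\eta_\rho=|\bar p_{N_\rho(M)}-p|$. A round that visits $M$ has $N_{\rho+1}(M)>N_\rho(M)$, so no two such rounds share a value of $N_\rho(M)$. Hence, on every sample path,

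$$\sum_{\rho\ge1}\mathbb I(\text{round }\rho\text{ visits }M)\,\mathbb I(\eta_\rho>t)\le\sum_{n\ge0}\mathbb I(|\bar p_n-p|>t).\tag{6}$$

Take expectations in (6). On the left, the two factors are independent, because $\eta_\rho$ is determined by the earlier rounds, and the first factor has mean at least $\epsilon$. On the right, for $n\ge1$, $\bar p_n$ is the mean of $n$ independent Bernoulli$(p)$ variables, so Hoeffding's inequality [12] gives $\mathbb P(|\bar p_n-p|>t)\le2e^{-2nt^2}$. Therefore

$$\epsilon\sum_{\rho\ge1}\mathbb P(\eta_\rho>t)\le1+2\sum_{n\ge1}e^{-2nt^2}=1+\frac{2}{e^{2t^2}-1}\le1+\frac1{t^2}\le\frac2{t^2}.\qquad∎$$

## Appendix D: Proof of Theorem 2

If all $N^r$ errors in round $\rho$ are at most $\delta$, then Lemma 1 gives $\Delta_\rho\le2HN^r\delta<\Delta_{\min}$, and so $\Delta_\rho=0$. By the union bound and Lemma 2,

$$\sum_{\rho\ge1}\mathbb P(\Delta_\rho>0)\le\sum_{M,M'}\sum_{\rho\ge1}\mathbb P\big(\eta_\rho(M,M')>\delta\big)\le\frac{2N^r}{\epsilon\delta^2}.\tag{7}$$

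Since $\Delta_\rho\le\Delta_{\max}$, this proves (4), and hence both regret bounds in (5).

For completeness, we check that those two bounds are ordered as displayed. Applying $\log x\le x/e$ to $x=\rho^{1/3}$ gives $(\log\rho)/\rho\le(3/e)\rho^{-2/3}\le e\epsilon^2/48<\epsilon^2/4$ whenever $\rho\ge(12/(\epsilon e))^3$. Thus $\rho'\le1+(12/(\epsilon e))^3$. ∎
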